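# The Eigenvectors of an Odeco Tensor from One Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robeva gave a formula for all eigenvectors of an orthogonally decomposable symmetric tensor of order $m\ge 3$ in $n$ variables. When the decomposition has $n$ nonzero terms, there are $\frac{(m-1)^n-1}{m-2}$ of them up to scaling. We give a proof of a few lines, which also covers decompositions with fewer terms. In a suitable basis the gradient acts by taking powers of coordinates. Scaling the last nonzero coordinate to 1 then produces every eigenvector exactly once. For $n$ nonzero terms, the same normalization shows that the determinantal ideal of the eigenvectors is radical.

## 1 Introduction

This note concerns the following question: if a polynomial is a combination of powers of orthogonal linear forms, at which points is its gradient parallel to the position vector?

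We identify a symmetric tensor of order $m$ with a form $f\in\mathbb{C}[x_1,\dots,x_n]$ of degree $m$. We write $x\cdot y=\sum_i x_iy_i$ for the bilinear dot product on $\mathbb{C}^n$. Vectors $v_i$ are *orthonormal* if $v_i\cdot v_j=\delta_{ij}$. They may be real or complex.

**Definition 1.1.** An *eigenvector* of $f$ is a nonzero $x\in\mathbb{C}^n$ such that $\nabla f(x)=m\mu x$ for some $\mu\in\mathbb{C}$. Eigenvectors are counted up to scaling, as points of $\mathbb{P}^{n-1}$. Those with $\mu\neq0$ are the *fixed points* of the gradient map $[x]\mapsto[\nabla f(x)]$.

**Definition 1.2.** A nonzero form $f$ is *orthogonally decomposable*, or *odeco*, if
$$f(x)=\sum_{i=1}^{l}\lambda_i\,(v_i\cdot x)^m,\qquad \lambda_1,\dots,\lambda_l\neq0, \tag{1.1}$$
for some orthonormal basis $v_1,\dots,v_n$ and some $1\le l\le n$.

A sum $\sum_i(u_i\cdot x)^m$ with nonzero, pairwise orthogonal real vectors $u_i$ has this form. Take $v_i=u_i/\|u_i\|$ and $\lambda_i=\|u_i\|^m$, and complete the $v_i$ to a basis.

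For $m\geq 3$, Robeva found the eigenvectors of (1.1), first for $l=n$ [10, Theorem 3.3] and then for all $l$ [11, Theorem 2.3]. In Section 2 we compare the earlier arguments with ours. In Section 3 we prove the theorem for all $l$. In Section 4 we recover, for $l=n$, the decomposition of the ideal stated in [10, Lemma 3.5]. None of our proofs relies on the cited papers.

## 2 Motivation

### 2.1 Decomposing the Ideal of Minors

The proofs in [10, 11] begin with the $2\times2$ minors of $[\nabla f(x)\,|\,x]$ for a diagonal form. The primes containing these minors are sorted by the variables they contain. Each class is analyzed with the theory of lattice ideals of Eisenbud and Sturmfels [6], and the classes are added up by the binomial theorem. A change of coordinates then gives the general case.

### 2.2 Diagonal Tensors

The shortest earlier arguments that we know treat diagonal tensors with all diagonal entries nonzero.

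Cartwright and Sturmfels [4, Example 2.2] exclude the eigenvalue 0 and rescale the eigenvalue to 1. They list $(m-1)^n-1$ solutions, in which each eigenvector occurs $m-2$ times, and pass to orbits under the roots of unity. Abo, Seigal and Sturmfels [1, proof of Theorem 2.1] solve the minors of $\sum x_i^m$ on each possible support, with one coordinate set to 1. They then sum over the $2^n-1$ supports by the binomial theorem. Related computations for odeco tensors, also organized by support, appear in [7, Theorem 4.7] and [12, Lemmas 2 and 3].

The arguments of [1] and [4] are already short, and they are the closest to ours. We normalize a coordinate, as in [1], and treat zero as one more root of $t^{m-1}=t$, as in [4]. Doing both at once removes the counting step that each of them needs. There are no repetitions to divide out and no supports to enumerate, so the formula and the count come from a single comparison of coordinates. That comparison also settles the case $l<n$.

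### 2.3 The Power Map

The normalization itself is classical. It is the usual way to see that $\mathbb{P}^{n-1}(\mathbb{F}_q)$ has $1+q+\cdots+q^{n-1}$ points, and Hutz and Patel [8] use it to study power maps over finite fields. The same number is known to count, with multiplicity, the fixed points of an endomorphism of $\mathbb{P}^{n-1}$ of degree $q\geq2$; see [5]. Our contribution is only to apply this device to Robeva's theorem, with $m-1$ in the role of $q$.

## 3 The Eigenvectors of an Odeco Tensor

Let $f$ be as in (1.1), with $m\ge3$, and let $V$ be the matrix with rows $v_1,\dots,v_n$. For each $i\le l$ fix a root $r_i=\lambda_i^{-1/(m-2)}$, that is, a number with $\lambda_ir_i^{m-2}=1$. Let
$$E=\{t\in\mathbb{C}:t^{m-1}=t\}.$$
This set consists of 0 and the $(m-2)$-nd roots of unity, so it has $m-1$ elements.

**Theorem 3.1** (Robeva). *Let $f$ be an odeco form (1.1) of degree $m\ge3$. The fixed points of its gradient map are represented, each exactly once, by the vectors*
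$$V^T(\eta_1r_1,\ \dots,\ \eta_{k-1}r_{k-1},\ r_k,\ 0,\ \dots,\ 0)^T,\qquad 1\le k\le l,\quad \eta_1,\dots,\eta_{k-1}\in E. \tag{3.1}$$
*Their number is $\frac{(m-1)^l-1}{m-2}$. The other eigenvectors of $f$ are the nonzero vectors orthogonal to $v_1,\dots,v_l$.*

*In particular, if $l=n$, then $f$ has exactly $\frac{(m-1)^n-1}{m-2}$ eigenvectors. All of them are fixed points, and they are given by (3.1).*

The formula in [10] is to be read up to permutation of the indices, which (3.1) accounts for by allowing $\eta_i=0$. The exponent $-1/(m-2)$ is the one in the proof in [10] and in the statement in [11].

We work out an example before giving the proof.

**Example 3.2.** As in [10, Example 3.4], let $f=\sum_{i=1}^3(u_i\cdot x)^3$ with
$$u_1=(1,3,1),\qquad u_2=(-2,1,-1),\qquad u_3=(4,1,-7).$$
Here $E=\{0,1\}$ and $r_iv_i=u_i/\|u_i\|^4$. After multiplication by $66^2$, the vectors $r_iv_i$ are $(36,108,36)$, $(-242,121,-121)$ and $(4,1,-7)$. The eigenvectors are their $1+2+4$ nonempty sums:

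| $k$ | Eigenvectors |
|---|---|
| 1 | $(1:3:1)$ |
| 2 | $(2:-1:1),\ (206:-229:85)$ |
| 3 | $(4:1:-7),\ (40:109:29),\ (119:-61:64),\ (101:-115:46)$ |

**Proof of Theorem 3.1.** Use the basis $w_i=r_iv_i$ for $i\le l$ and $w_i=v_i$ for $i>l$. If $x=\sum_i z_iw_i$, then $v_i\cdot x=r_iz_i$ for $i\le l$, so
$$F(x):=\tfrac1m\nabla f(x)=\sum_{i\le l}\lambda_i(r_iz_i)^{m-1}v_i=\sum_{i\le l}z_i^{m-1}w_i. \tag{3.2}$$
Every point of $\mathbb{P}^{n-1}$ has exactly one representative of the form
$$x=z_1w_1+\cdots+z_{k-1}w_{k-1}+w_k.$$
In the equation $F(x)=\mu x$, the coefficient of $w_k$ determines $\mu$.

- If $k\le l$, then $\mu=1$, and the equation says that $z_1,\dots,z_{k-1}\in E$. These are the vectors (3.1).
- If $k>l$, then $\mu=0$, and the equation says that $z_1=\cdots=z_l=0$. These are the points orthogonal to $v_1,\dots,v_l$.

The fixed points are those in the first case, and there are $\sum_{k=1}^l(m-1)^{k-1}=\frac{(m-1)^l-1}{m-2}$ of them. $\square$

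## 4 The Ideal of the Eigenvectors

The proof of Theorem 3.1 is complete, and it made no use of ideals. However, [10, Lemma 3.5] also asserts that the ideal $I$ of $2\times2$ minors of $[\nabla f(x)\,|\,x]$ is the intersection of the ideals of the eigenvectors. In [11, Lemma 2.8] this is stated only for $\sqrt I$.

The stronger form can be deduced from the count with multiplicities in [4] and the fact that $I$ is saturated when its projective zero set is finite [3]. We give a direct proof instead. Mercier and Rolland [9] proved the analogous statement for $\mathbb{P}^{n-1}(\mathbb{F}_q)$, and the reduction step below is borrowed from that setting; see [2, Section 2].

**Proposition 4.1.** *Let $f$ be an odeco form (1.1) with $m\ge3$ and $l=n$, and put $z_i=(v_i\cdot x)/r_i$. Then*
$$I=\bigcap_{k=1}^n\ \bigcap_{\eta\in E^{k-1}}\big\langle z_1-\eta_1z_k,\ \dots,\ z_{k-1}-\eta_{k-1}z_k,\ z_{k+1},\ \dots,\ z_n\big\rangle .$$
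*In particular, $I$ is radical.*

**Proof.** Put $q=m-1$. By (3.2), the matrix $[F(x)\,|\,x]$ is a constant invertible matrix times the matrix with rows $(z_i^q,z_i)$. Such a factor does not change the ideal of $2\times2$ minors. Hence $I$ equals
$$I_n=\langle z_i^qz_j-z_iz_j^q:\ 1\le i<j\le n\rangle .$$
Let $P_n\subset\mathbb{C}^n$ be the set of vectors $(\eta_1,\dots,\eta_{k-1},1,0,\dots,0)$ with $1\le k\le n$ and $\eta_i\in E$. The intersection in the statement is the ideal generated by the forms in $z$ that vanish on $P_n$. The generators of $I_n$ are among these forms. We show by induction on $n$ that every such form $h$ lies in $I_n$. If $n=1$ or $h$ is constant, then $h=0$.

Otherwise write $h=h_0+z_ng$, where $h_0$ and $g$ are forms and $h_0$ does not involve $z_n$. Then $h_0$ vanishes on $P_{n-1}$, so $h_0\in I_{n-1}\subseteq I_n$.

For $i<n$, replacing a factor $z_i^q$ by $z_iz_n^{q-1}$ in a monomial of $g$ does not change $z_ng$ modulo $I_n$. It keeps $g$ homogeneous and lowers the degree of that monomial in $z_1,\dots,z_{n-1}$. After finitely many replacements we obtain
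$$h\equiv z_n\tilde g \pmod{I_n},$$
where $\tilde g$ is a form of degree less than $q$ in each of $z_1,\dots,z_{n-1}$.

Both $h$ and $I_n$ vanish on $P_n$, so $\tilde g(z_1,\dots,z_{n-1},1)$ vanishes on $E^{n-1}$. A univariate polynomial of degree less than $q=|E|$ that vanishes on $E$ is zero. Applying this one variable at a time gives $\tilde g(z_1,\dots,z_{n-1},1)=0$. Since $\tilde g$ is homogeneous, $\tilde g=0$, and so $h\in I_n$. $\square$

The hypothesis $l=n$ is necessary for $I$ to be radical. If $l<n$, the quadric $(v_1\cdot x)(v_n\cdot x)$ vanishes on every eigenvector by Theorem 3.1, while $I$ is generated in degree $m\ge3$.
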